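# The Number of Serial Episodes Needed to Construct Episodes over a Fixed Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many serial episodes, of any length and chosen in advance, must be looked up in a window to decide which episodes occur in it. Fix the number $\sigma\ge2$ of event types. For the class of elliptic episodes of length at most $n$, the algorithm of Katoh and Hirata looks up more than $\sigma^n$ serial episodes. We show that the optimal number on windows of width $k$ is $\Theta(\min\{n^{2\sigma},k^2\})$. Next, for $\sigma\ge3$ and windows of unbounded width, we construct a *single* parallel-free episode with at most $n$ vertices that requires $\Omega(n^{2\sigma})$ serial episodes. This is optimal for episodes of arbitrary shape. Under the same assumptions, the tight bound becomes $\Theta(n^{2\sigma-1})$ when simultaneous events are excluded.

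## 1 Introduction

In the *episode mining* of Mannila *et al.* [7], a pattern is a labeled acyclic digraph, and its frequency is the number of windows in which it occurs. Katoh and Hirata [5] have proposed to compute such occurrences from those of *serial episodes*. They have shown that every *elliptic episode* $s\mapsto[S_1,\dots,S_r]\mapsto t$ is constructible from serial episodes, and their algorithm uses the $r$ episodes $sS_it$ for this purpose. Later, they extended constructibility to all *parallel-free* episodes [6]. To handle all elliptic episodes of length at most $n$ over $\sigma$ event types, their procedure NewBitSerl [5] prepares one bit vector for each serial episode of length at most $n$.

These results do not tell how many serial episodes are needed. We call a set of serial episodes a *test set* for a class of episodes if its occurrences in a window determine the occurrences of the class. The members of a test set may have any length, and their occurrences may be combined by any Boolean function. Hence, a lower bound on test sets applies to every method that decides occurrences window by window from a fixed collection of such bit vectors.

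Related questions have been studied for *Simon's congruence* $\sim_n$, which relates strings having the same subsequences of length at most $n$ [9, 11]. The works [4, 10] measure the length of the subsequences needed to define a language, rather than their number. The work [8] reconstructs a whole string by adaptive queries, whose number grows with the length of the string. Karandikar *et al.* [3] have shown that $\sim_n$ has $2^{\Theta(n^{\sigma-1}\log n)}$ classes for fixed $\sigma\geq 2$. By counting, a test set for all serial episodes of length at most $n$ has size $\Omega(n^{\sigma-1}\log n)$. We know of no better earlier lower bound, and of no earlier polynomial upper bound for windows of unbounded width.

In this paper, we first construct a test set of size $O(n^{2\sigma})$, and one of size $O(n^{2\sigma-1})$ for windows without simultaneous events. Next, we give a matching lower bound for the class of elliptic episodes at every window width. Finally, we show that a single parallel-free episode, covered by two paths, already attains the worst case. The resulting sizes of smallest test sets are as follows. Throughout, constants in asymptotic notation may depend on $\sigma$.

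| episodes | windows | assumption | size |
|---|---|---|---|
| all elliptic episodes of length $\le n$ | width $k$ | $\sigma\ge2$ | $\Theta(\min\{n^{2\sigma},k^2\})$ |
| worst single episode with $\le n$ vertices | any width | $\sigma\ge3$ | $\Theta(n^{2\sigma})$ |
| worst single episode with $\le n$ vertices | any width, no simultaneous events | $\sigma\ge3$ | $\Theta(n^{2\sigma-1})$ |

## 2 Test Sets of Serial Episodes

Let $\mathcal E$ be a set of $\sigma\ge2$ *event types*, also called *letters*. A *window* of width $k$ is a sequence $W=E_1\cdots E_k$ of possibly empty subsets of $\mathcal E$. Its *events* are the pairs $(e,t)$ with $e\in E_t$. A window is *simple* if every $E_t$ is a singleton. We identify it with a string and denote its $t$-th letter by $W[t]$.

An *episode* $D$ is an acyclic transitive digraph whose vertices are labeled by letters. It *occurs* in $W$, denoted by $D\sqsubseteq W$, if there is a label-preserving injection from its vertices to the events of $W$ under which time strictly increases along every arc. It is *parallel-free* if any two vertices with the same label are joined by an arc. Its *length* is the largest number of vertices on a path. We denote by $D_1\mapsto D_2$ the disjoint union of $D_1$ and $D_2$ together with all arcs from $D_1$ to $D_2$.

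A *serial episode* is a totally ordered episode, which we identify with a string. The empty string $\varepsilon$ occurs in every window. An *elliptic episode* has the form $s\mapsto[S_1,\dots,S_r]\mapsto t$, where $s$ and $t$ are letters and the middle part is a disjoint union of serial episodes, no two of which share a letter. Every elliptic episode is parallel-free, and every serial episode of length at least 3 is elliptic.

We denote the reversal of a string $x$ by $\overline x$, and use the same notation for sets of strings and for episodes. A *run* of a string is a maximal nonempty factor consisting of one repeated letter.

For a string $x$, let $L_W(x)$ be the least $t\ge0$ such that $x\sqsubseteq E_1\cdots E_t$. Let $R_W(x)$ be the greatest $t\le k+1$ such that $x\sqsubseteq E_t\cdots E_k$. If $x\not\sqsubseteq W$, these values are $\infty$ and $-\infty$, respectively. We omit $W$ when it is clear. We use the following facts and their mirror images.

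- **(F1)** $xy\sqsubseteq W$ iff $L(x)<R(y)$. Also, $L(x)=L(x')$ implies $L(xy)=L(x'y)$.
- **(F2)** Let $W$ be simple. If $L(x)=t\ge2$ and $W[t-1]=W[t]=e$, then $x=x'e$ with $L(x')=t-1$.

Fact (F2) holds because $L(x')\le t-2$ would give $L(x)\le t-1$. It implies that, if $x\sqsubseteq W$ is a single letter or ends with two distinct letters, then $L(x)$ is the first position of a run of $W$.

**Definition 1.** An episode *separates* two windows if it occurs in exactly one of them. A finite set $Q$ of serial episodes is a *test set* for a class $\mathcal C$ of episodes if any two windows separated by a member of $\mathcal C$ are separated by a member of $Q$. Test sets *on windows of width $k$* and *on simple windows* are defined by restricting the two windows accordingly.

The first statement of the next lemma is due to Katoh and Hirata [6]. We include a short proof for windows.

**Lemma 1.**

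1. *A parallel-free episode occurs in $W$ iff the label sequence of each of its paths occurs in $W$.*
2. *A test set for $\mathcal E^{\le n}$ is a test set for all parallel-free episodes of length at most $n$, and for all episodes with at most $n$ vertices. The same holds on any restricted class of windows.*

*Proof.* Suppose that the label sequences of all paths occur. For a vertex $v$, let $t(v)$ be the maximum of $L(x)$ over the label sequences $x$ of paths ending at $v$. The label of $v$ belongs to $E_{t(v)}$, and $t$ strictly increases along arcs. The resulting map to events is injective, because vertices with the same label are joined by an arc. The converse is clear, so statement 1 holds.

Statement 2 follows at once for parallel-free episodes. If an episode $D$ with at most $n$ vertices occurs in $W$, then the events used, ordered by time, form a parallel-free episode $D'$ of length at most $n$. Every window that agrees with $W$ on $\mathcal E^{\le n}$ contains $D'$, and hence $D$. □

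*Example 1.* For a string $z=z_1\cdots z_n$, consider the standard window avoiding $z$,
$$V=(\mathcal E\setminus\{z_1\})^n\,z_1\,(\mathcal E\setminus\{z_2\})^n\,z_2\cdots z_{n-1}\,(\mathcal E\setminus\{z_n\})^n.$$
Every other string in $\mathcal E^{\le n}$ has the form $y_1z_1y_2\cdots z_{h-1}y_h$, where $h\le n$ and $y_i$ does not contain $z_i$. Hence it occurs in $V$.

Thus $z$ is the only member of $\mathcal E^{\le n}$ that separates $V$ and $Vz_n$. Moreover, every serial episode other than $z$ that occurs in the window $z$ also occurs in $V$. Therefore, all $\sigma^n$ strings of length $n$ are needed if we allow only serial episodes of length at most $n$, or only conjunction and disjunction.

## 3 Algorithm to Construct Episodes from a Polynomial Test Set

In this section, we show that longer serial episodes together with negation reduce $\sigma^n$ to a polynomial.

Fix an order on $\mathcal E$. For a vector $j\in\{0,\dots,n\}^{\mathcal E}$, let $p(j)=w_1\cdots w_n$, where $w_i$ lists in order the letters $e$ with $j_e\ge i$. Let $P$ be the set of these $(n+1)^\sigma$ strings. Factorizations with decreasing alphabets go back to Simon [11]. Here we use them to name positions in an unknown window.

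**Lemma 2.** *If $|x|\le n$ and $x\sqsubseteq W$, then there exist $p\in P$ and $r\in\overline P$ such that $L(p)=L(x)$ and $R(r)=R(x)$.*

*Proof.* By symmetry, it is sufficient to find $p$. Let $t=L(x)$. Start with $p=\varepsilon$ and with all letters active. In each of $n$ rounds, visit the active letters $e$ in order. If $L(pe)\le t$, append $e$ to $p$. Otherwise, deactivate $e$ permanently. The final string belongs to $P$ and satisfies $L(p)\le t$.

Let $p_i$ be the string after $i$ rounds, and let $t_i=L(x_1\cdots x_i)$. We show that $L(p_i)\ge t_i$ by induction on $i\le|x|$. The case $i=0$ is clear. If $x_i$ is appended in round $i$, then $L(p_i)\ge L(p_{i-1}x_i)\ge t_i$. Otherwise, $x_i$ was deactivated when the current string was some prefix $p'$ of $p_i$. Then $x_i$ occurs at no time in $(L(p'),t]$. Since it occurs at time $t_i\le t$, we have $t_i\le L(p')\le L(p_i)$.

Taking $i=|x|$ gives $L(p)=t$. □

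We define
$$Q_n=\{\,pcr\mid p\in P,\ c\in\mathcal E\cup\{\varepsilon\},\ r\in\overline P\,\}.$$
The form "prefix, letter, suffix" is borrowed from conformance testing [2] and automata learning [1]. Lemma 2 supplies prefixes and suffixes that work for all windows at once.

**Theorem 1.** *A string $z=z_1\cdots z_\ell$ with $\ell\le n$ occurs in $W$ iff there exist $p_0,\dots,p_\ell\in P$ such that $p_0=\varepsilon$, $p_\ell\sqsubseteq W$, and*
$$p_ir\sqsubseteq W\ \Longrightarrow\ p_{i-1}z_ir\sqsubseteq W\qquad(1\le i\le\ell,\ r\in\overline P).$$
*Hence, $Q_n$ is a test set for $\mathcal E^{\le n}$ of size at most $(\sigma+1)(n+1)^{2\sigma}$.*

*Proof.* If $z\sqsubseteq W$, choose $p_i$ with $L(p_i)=L(z_1\cdots z_i)$ by Lemma 2. Then $L(p_i)=L(p_{i-1}z_i)$, and the conditions follow from (F1).

Conversely, we show that $p_iz_{i+1}\cdots z_\ell\sqsubseteq W$ for $i=\ell,\dots,0$. This is assumed for $i=\ell$. Suppose that it holds for some $i\ge1$. By Lemma 2, choose $r\in\overline P$ with $R(r)=R(z_{i+1}\cdots z_\ell)$. By (F1), $p_ir\sqsubseteq W$, so $p_{i-1}z_ir\sqsubseteq W$. By (F1) again, $p_{i-1}z_i\cdots z_\ell\sqsubseteq W$. □

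Let $B[q]$ be the bit vector of the windows in which $q$ occurs. The algorithm Recover in Figure 1 evaluates the condition of Theorem 1. It obtains $B[z]$ from the vectors $B[q]$ for $q\in Q_n$ with $O(n^{3\sigma+1})$ bit-vector operations.

```
procedure Recover(z_1 ... z_l, B)
  foreach p in P do X[p] ← 0...0;
  X[ε] ← 1...1;
  for i = 1 to l do begin
    foreach p in P do    /* p' ranges over P, and r over its reversal */
      X'[p] ← OR_{p'} ( X[p'] ∧ AND_r ( ¬B[p r] ∨ B[p' z_i r] ) );
    X ← X';
  end
  return OR_p ( X[p] ∧ B[p] );
```

**Fig. 1.** The algorithm Recover.

Without simultaneous events, we can save a factor of $n$.

**Theorem 2.** *On simple windows, $\mathcal E^{\le n}$ has a test set of size $O(n^{2\sigma-1})$.*

*Proof.* Let $P'$ consist of the strings $p(j)$ such that $|j_e-j_f|\le2$ for some distinct letters $e$ and $f$. Then $\varepsilon\in P'$ and $|P'|=O(n^{\sigma-1})$.

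We first claim that, if $W$ is simple and $t=L(x)$ is the first position of a run, then the string $p$ constructed in Lemma 2 belongs to $P'$. If $t=1$, then $p$ is a single letter. Otherwise, let $e=W[t-1]$ and $f=W[t]$. While both are active, their numbers of occurrences in $p$ differ by at most 1. Once either is deactivated, we have $L(p)\ge t-1$, so at most one more letter is appended. This proves the claim. Symmetrically, if $R(x)$ is the last position of a run, we can take $r\in\overline{P'}$.

Consider the set
$$Q'=\{\,p\,c^id\,r\mid p\in P',\ r\in\overline{P'},\ c\in\mathcal E,\ 0\le i\le n,\ d\in\mathcal E\cup\{\varepsilon\}\,\},$$
which has size $O(n^{2\sigma-1})$. Suppose that simple windows $W$ and $W'$ agree on $Q'$, and that $z\sqsubseteq W$ with $1\le|z|\le n$. We show that $z\sqsubseteq W'$.

Cut $z$ after the first letter of each of its $h$ runs, so that $z=y_1\cdots y_hy_{h+1}$. Every $y_g$ has the form $c^id$. For $1\le g\le h$, the position $L_W(y_1\cdots y_g)$ is the first of a run by (F2). Hence it equals $L_W(p_g)$ for some $p_g\in P'$, and $p_g$ ends with the same letter as $y_g$. Put $p_0=\varepsilon$ and $w_g=y_{g+1}\cdots y_{h+1}$.

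We show that $p_gw_g\sqsubseteq W'$ for $g=h,\dots,0$. For $g=h$, this string occurs in $W$ and belongs to $Q'$. Suppose that the statement holds for some $g\ge1$, and put
$$\lambda=L_{W'}(p_g),\qquad\alpha=L_{W'}(p_{g-1}y_g),\qquad\rho=R_{W'}(w_g).$$
We know that $\lambda<\rho$, and we must show that $\alpha<\rho$.

For $r\in\overline{P'}$, the strings $p_gr$ and $p_{g-1}y_gr$ belong to $Q'$. Both or neither occur in $W$, so the same holds in $W'$. Hence $\alpha$ is finite, and

$$\text{no } r\in\overline{P'} \text{ satisfies } \lambda<R_{W'}(r)\le\alpha. \tag{1}$$

Suppose that $\rho\le\alpha$. The string $p_{g-1}y_g$ is a single letter or ends with two distinct letters, so $\alpha$ is the first position of a run of $W'$. Since $\lambda<\alpha$ and $W'[\lambda]=W'[\alpha]$, we have $\lambda<\alpha-1$. There are two cases.

- If $\rho=\alpha$, let $y=W'[\alpha-1]\,w_g$. Then $R_{W'}(y)=\alpha-1$.
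- If $\rho<\alpha$, let $\rho'<\alpha$ be the last position of the run containing $\rho$. By the mirror image of (F2), some suffix $y$ of $w_g$ satisfies $R_{W'}(y)=\rho'$.

In both cases, $|y|\le n$, and $R_{W'}(y)$ is the last position of a run and lies in $(\lambda,\alpha]$. The first claim now contradicts (1). □

For narrow windows, we use an observation that is classical for strings [9].

**Lemma 3.** *On windows of width $k$, the class of all episodes has a test set of size at most $\sigma^2k^2$.*

*Proof.* Take all $a^ib^j$ with $a\ne b$, $i\ge1$, $j\ge0$ and $i+j\le k$. Longer strings never occur. The occurrences of the strings $a^i$ determine the number $n_a$ of events of each type $a$. The $i$-th $a$ is strictly earlier than the $j$-th $b$ iff $a^ib^{n_b-j+1}$ occurs. Hence the temporal order of all events is determined. □

## 4 Lower Bound for the Class of Elliptic Episodes

In this section, we show that the better of Theorem 1 and Lemma 3 is always optimal up to a constant factor. All of our lower bounds use pairs of windows of the following form.

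**Definition 2.** A string $v$ is *tight* for a nonempty string $Z$ if $v$ occurs in $Z$ but not in $Z$ with its first letter removed. For strings $Y=aY'$ and $Z=bZ'$, where $a$ and $b$ are letters, we define
$$W^+(Y,Z)=\overline{Y'}\,a\,b\,Z',\qquad W^-(Y,Z)=\overline{Y'}\,\{a,b\}\,Z'.$$

A string that is tight for $Z$ begins with the first letter of $Z$. If $a=b$, then both windows are simple.

**Lemma 4.** *A string $q$ separates $W^+(Y,Z)$ and $W^-(Y,Z)$ iff it has a cut $q=\overline uv$ such that $u$ is tight for $Y$ and $v$ is tight for $Z$. In this case, $q$ occurs in $W^+(Y,Z)$.*

*Proof.* If such a cut exists, then $q\sqsubseteq W^+$. In $W^-$, we have $L(\overline u)=|Y|=R(v)$, so $q\not\sqsubseteq W^-$.

Conversely, every string that occurs in $W^-$ occurs in $W^+$. Hence a separating string has a cut $q=\overline uv$ with $u\sqsubseteq Y$ and $v\sqsubseteq Z$. If $u\sqsubseteq Y'$ or $v\sqsubseteq Z'$, then $q\sqsubseteq W^-$. So both are tight. □

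**Theorem 3.** *Fix $\sigma\ge2$. For $n,k\ge3$, the smallest test set for the elliptic episodes of length at most $n$ on windows of width $k$ has size $\Theta(\min\{n^{2\sigma},k^2\})$.*

*Proof.* The upper bound follows from Lemma 1, Theorem 1 and Lemma 3. For the lower bound, let $m$ be the largest integer such that $(2\sigma+1)m\le n$ and $4m^\sigma\le k$. If $m<2$, then the claimed bound is a constant, and a test set is nonempty. For $m\ge2$, we show that $m^{2\sigma}$ serial episodes are needed.

We use a variant of a family of strings from [4]. Given an ordering $c_1,\dots,c_\sigma$ of $\mathcal E$ and positive integers $m_1,\dots,m_\sigma$, let $U_0=\varepsilon$ and $U_i=U_{i-1}(c_iU_{i-1})^{m_i}$. For a nonzero vector $d$ with $0\le d_i\le m_i$, let
$$T(d)=(c_1U_0)^{d_1}(c_2U_1)^{d_2}\cdots(c_\sigma U_{\sigma-1})^{d_\sigma}.$$
This is the suffix of $U_\sigma$ of length $\sum_i d_i\prod_{h<i}(m_h+1)$, so distinct vectors give distinct suffixes. The string $c_1^{d_1}\cdots c_\sigma^{d_\sigma}$ is tight for $T(d)$, because in greedy matching from the right each $c_i$ consumes exactly one factor $c_iU_{i-1}$.

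Fix distinct letters $a$ and $b$, and put $m_i=m-1$ for $i\ge2$. We define two families.

- For $\mathcal Y$, take $c_1=a$ and $m_1=2m-1$, and collect all $T(d)$ with $d_1\ge m$. Each member begins with $a^m$.
- For $\mathcal Z$, take $c_1=b$, $c_\sigma=a$ and $m_1=m$, and collect all $T(d)$ with $d_1\ge1$. Each member begins with $b$ and contains fewer than $m$ letters $a$.

Each family consists of $m^\sigma$ suffixes of one string of length less than $2m^\sigma$. In particular, a string is tight for at most one member of each family.

For $(Y,Z)\in\mathcal Y\times\mathcal Z$, pad $W^+(Y,Z)$ and $W^-(Y,Z)$ to width $k$ with empty sets. By Lemma 4, the tight strings above yield a serial episode that separates these windows. Its length is between $m+1\ge3$ and $(2\sigma+1)m\le n$, so it is an elliptic episode in our class. Hence a test set must separate all $m^{2\sigma}$ pairs.

It remains to show that a string $q$ separates at most one pair. A cut as in Lemma 4 determines $(Y,Z)$. It is followed by $b$, and it is preceded by $a^m$ by repeated use of (F2). If $q$ had two such cuts, then the factor $a^m$ preceding the later cut would lie after the letter $b$ following the earlier cut. This is impossible, because the part of $q$ after the earlier cut occurs in a member of $\mathcal Z$. □

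## 5 Lower Bound for a Single Parallel-Free Episode

A single elliptic episode with $r$ branches has a test set of size $r$. In this section, we show that this economy does not extend to parallel-free episodes. We assume that $\sigma\ge3$ and that $m\ge12$ is a multiple of 3.

For an ordering $x=(x_1,\dots,x_\sigma)$ of $\mathcal E$, put $x_{\sigma+1}=x_1$ and
$$A_i=\{x_1,\dots,x_i\}\quad(i<\sigma),\qquad A_\sigma=\{x_{\sigma-1},x_\sigma\},$$
$$h_1=x_1,\qquad h_i=x_{i-1}x_i\quad(2\le i\le\sigma).$$
For every $i\le\sigma$, the string $h_i$ is over $A_i$, and $x_{i+1}\notin A_i$.

**Definition 3.** The *ladder* $G_i$ is obtained from the two serial episodes $h_i^m$ and $x_{i+1}^m$ as follows. For $1\le f\le m$, add an arc from the last vertex of the $f$-th copy of $h_i$ to the $f$-th vertex of $x_{i+1}^m$, and take the transitive closure. We define $D_x=G_1\mapsto\cdots\mapsto G_\sigma$.

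```
x_{i-1} → x_i → x_{i-1} → x_i → ... → x_{i-1} → x_i
           ↓               ↓                     ↓
        x_{i+1}    →    x_{i+1} → ...    →    x_{i+1}
```

**Fig. 2.** The ladder $G_i$ for $i\ge2$, without transitive arcs.

The episode $D_x$ is parallel-free, has $(3\sigma-1)m$ vertices, and is covered by two paths.

Let $M\ge2m$ be an integer, to be chosen later. For $A\subseteq\mathcal E$, the *block* $\langle A\rangle$ is a listing of $A$ repeated $M$ times, and $\langle e\rangle=e^M$ for a letter $e$. Every string over $A$ of length at most $M$ occurs in $\langle A\rangle$. For $j\in\{1,\dots,m\}^\sigma$, we define the string
$$Z_x(j)=H_1F_1H_2F_2\cdots H_\sigma F_\sigma,$$
where
$$H_1=x_1^{j_1},\qquad H_i=(\langle A_{i-1}\rangle\langle x_i\rangle)^{j_i}\quad(i\ge2),\qquad F_i=\langle x_{i+1}\rangle\langle A_i\rangle\,x_{i+1}^{m-j_i}.$$

The next lemma shows that $D_x$ only just occurs in each of these strings.

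**Lemma 5.** *For every $j$, it holds that $D_x\sqsubseteq Z_x(j)$, and the label sequence of some path of $D_x$ is tight for $Z_x(j)$.*

*Proof.* We embed $G_i$ into $H_iF_i$. Place the first $j_i$ copies of $h_i$ in $H_i$, and the first $j_i$ vertices of $x_{i+1}^m$ in $\langle x_{i+1}\rangle$. Place the remaining copies of $h_i$ in $\langle A_i\rangle$, and the remaining vertices in $x_{i+1}^{m-j_i}$. This respects all arcs, so $D_x\sqsubseteq Z_x(j)$.

The path that crosses each $G_i$ by its $j_i$-th added arc has the label sequence
$$h_1^{j_1}x_2^{m-j_1+1}\;h_2^{j_2}x_3^{m-j_2+1}\cdots h_\sigma^{j_\sigma}x_{\sigma+1}^{m-j_\sigma+1}.$$
Suppose that it has an occurrence avoiding the first position of $Z_x(j)$. Then $h_1^{j_1}$ ends after $H_1$.

Assume that $h_i^{j_i}$ ends after $H_i$. Since its last letter is not $x_{i+1}$, it ends after the first block of $F_i$. The rest of $F_i$ has only $m-j_i$ letters $x_{i+1}$, so $x_{i+1}^{m-j_i+1}$ ends after $F_i$.

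If $i<\sigma$, this factor even ends after the first block $\langle A_i\rangle$ of $H_{i+1}$, since $x_{i+1}\notin A_i$. Only $j_{i+1}-1$ blocks $\langle A_i\rangle$ remain in $H_{i+1}$, and no two letters $x_i$ of $(x_ix_{i+1})^{j_{i+1}}$ can share such a block. Hence $h_{i+1}^{j_{i+1}}$ ends after $H_{i+1}$.

By induction, the occurrence ends after $F_\sigma$, which is impossible. □

The key property is that *every* tight string of length at most $M$, whether or not it comes from a path, nearly determines $j$.

**Lemma 6.** *Let $|v|\le M$. For $i<\sigma$, let $v_i$ be the longest prefix of $v$ over $A_i$.*

1. *If $v$ is tight for $Z_x(j)$, then $v$ begins with $x_1^{j_1}x_2$, and $v_i$ has between $j_i$ and $j_i+2$ runs of $x_i$ for $2\le i<\sigma$.*
2. *There are at most $2\cdot3^{\sigma-1}$ vectors $j$ such that $v$ is tight for $Z_x(j)$.*

*Proof.* Suppose that $v$ is tight for $Z=Z_x(j)$. For $i\le\sigma$, let $Z_i=H_1F_1\cdots F_{i-1}H_i$, which is a string over $\{x_1,\dots,x_i\}$.

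For $i<\sigma$, write $Z=Z_i\langle x_{i+1}\rangle\langle A_i\rangle Z'$ and $v=v_iw$. If $w\sqsubseteq Z'$, then $v\sqsubseteq\langle A_i\rangle Z'$, contrary to tightness. Hence $w$ is nonempty, and an occurrence of $v$ in $Z$ places the first letter of $w$ before $Z'$. This letter is not in $A_i$, so it is placed in the displayed block $\langle x_{i+1}\rangle$. Thus $v_i$ is followed by $x_{i+1}$, it occurs in $Z_i$, and $w$ occurs after $Z_i$. Since $v$ is tight for $Z$, the string $v_i$ is tight for $Z_i$. In particular, $v_1=x_1^{j_1}$.

Next, we show the following for $2\le i\le\sigma$.

$(*)$ *A string of length at most $M$ that is tight for $Z_i$ has between $j_i$ and $j_i+2$ runs of $x_i$.*

The upper bound holds because $Z_i$ itself has at most $j_i+2$ runs of $x_i$. A string over $\{x_1,\dots,x_i\}$ of length at most $M$ with fewer than $j_i$ such runs occurs in $H_i$, so it is not tight. This proves $(*)$, and statement 1 follows.

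Hence $v$ determines $j_1$ and leaves at most three values for each of $j_2,\dots,j_{\sigma-1}$. For $j_\sigma$, write $v=v's$, where $s$ is the longest suffix of $v$ that occurs in $F_\sigma=\langle x_1\rangle\langle A_\sigma\rangle x_1^{m-j_\sigma}$. Then $v'$ is tight for $Z_\sigma$.

Let $x_1^\gamma$ be the longest suffix of $v$ over $\{x_1\}$. If $\gamma>m-j_\sigma$, then $s=x_1^\gamma$. Otherwise, $s$ is the longest suffix of $v$ in $x_1^*A_\sigma^*x_1^*$. So there are at most two candidates for $v'$, and they depend only on $v$. By $(*)$, there are at most six values of $j_\sigma$. In total, there are at most $3^{\sigma-2}\cdot6$ vectors. □

**Theorem 4.** *Let $\sigma\ge3$, and let $m\ge12$ be a multiple of 3. For orderings $x$ and $y$ of $\mathcal E$, let $D=\overline{D_y}\mapsto D_x$, which is a parallel-free episode with $(6\sigma-2)m$ vertices. With no bound on the width of windows, the following statements hold.*

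1. *If $(y_1,y_2)=(x_\sigma,x_1)$, then every test set for $D$ has size at least $(m/3)^{2\sigma}/4$.*
2. *If $(y_1,y_2)=(x_1,x_\sigma)$, then every test set for $D$ on simple windows has size at least $(m/3)^{2\sigma}/(4m)$.*

*Proof.* Let $Q$ be a test set, and choose $M\ge2m$ at least as large as the length of every member of $Q$. Call $(j',j)\in\{1,\dots,m\}^\sigma\times\{1,\dots,m\}^\sigma$ *admissible* if $j'_2>2m/3$ and $j_\sigma\le m/3$. There are $m^{2\sigma}/9$ admissible pairs. To each of them, associate the windows $W^\pm=W^\pm(Z_y(j'),Z_x(j))$, which are simple in case 2.

By Lemma 5, $D\sqsubseteq W^+$. By Lemmas 4 and 5, the label sequence of some path of $D$ does not occur in $W^-$, so $D\not\sqsubseteq W^-$. Hence some member of $Q$ separates these windows.

Fix $q\in Q$. Call a cut $q=\overline uv$ *useful* if $u$ is tight for $Z_y(j')$ and $v$ is tight for $Z_x(j)$ for some admissible pair. By Lemma 6, one cut serves at most $(2\cdot3^{\sigma-1})^2=4\cdot9^{\sigma-1}$ pairs. Every useful cut has the following three properties.

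(a) *The string $v$ begins with $x_1^tx_2$ for some $1\le t\le m$.* This follows from Lemma 6.

(b) *The string $\overline u$ has a suffix over $\{x_1,x_\sigma\}$ in which $(x_1x_\sigma)^{2m/3}$ occurs.* Indeed, $\{y_1,y_2\}=\{x_1,x_\sigma\}$. By Lemma 6, the longest prefix of $u$ over these two letters has at least $2m/3+1$ runs of $y_2$.

(c) *The string $(x_1x_\sigma)^{2m/3}$ does not occur in $v$.* Indeed, the letters $x_\sigma$ of $Z_x(j)$ lie in $j_\sigma+3$ factors, none of which contains $x_1$: two in $F_{\sigma-1}$, $j_\sigma$ in $H_\sigma$, and one in $F_\sigma$. Also, $j_\sigma+3\le m/3+3<2m/3$.

Suppose that a letter $x_2$ lies between two useful cuts. Since $x_2\notin\{x_1,x_\sigma\}$, the suffix given by (b) for the later cut lies entirely after the earlier cut. This contradicts (c).

Hence the first $x_2$ after a useful cut is the same for all useful cuts. By (a), they all lie in or immediately before the run of $x_1$ preceding that $x_2$, and there are at most $m$ of them. In case 1, a useful cut is preceded by $y_1=x_\sigma$, so there is at most one.

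By Lemma 4, $q$ therefore separates the windows of at most $4\cdot9^{\sigma-1}$ admissible pairs in case 1, and at most $m$ times as many in case 2. Dividing $m^{2\sigma}/9$ by these numbers gives the bounds. □

**Corollary 1.** *Fix $\sigma\ge3$, and allow windows of any width. The maximum, over episodes with at most $n$ vertices, of the size of a smallest test set is $\Theta(n^{2\sigma})$. On simple windows, it is $\Theta(n^{2\sigma-1})$. Both orders are attained by parallel-free episodes covered by two paths.*

*Proof.* The upper bounds follow from Lemma 1 and Theorems 1 and 2. For the lower bounds, let $n$ be large and apply Theorem 4 with the largest multiple $m$ of 3 such that $(6\sigma-2)m\le n$. □

By Lemma 1, the lower bound on simple windows also applies to $\mathcal E^{\le n}$. Hence, for fixed $\sigma\ge3$, the number of non-adaptive subsequence queries needed to identify the $\sim_n$-class of a string is $\Theta(n^{2\sigma-1})$. On the other hand, if we take $m=12$ and let $\sigma$ grow, then Theorem 4 gives parallel-free episodes whose test sets are exponential in the number of vertices, even on simple windows.

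## 6 Conclusion

In this paper, we have determined how far the collection of serial episodes used in [5] can be reduced. For a fixed number $\sigma\ge2$ of event types, $\Theta(\min\{n^{2\sigma},k^2\})$ of them are necessary and sufficient for the elliptic episodes of length at most $n$ on windows of width $k$. For $\sigma\ge3$ and unbounded width, we have shown that one parallel-free episode with at most $n$ vertices can require as many as this whole class, up to a constant factor.

Our upper bounds are asymptotic, and the bound on $|Q_n|$ improves on $\sigma^n$ only when $n$ is large compared with $\sigma$. The construction in Section 5 needs three event types, so the worst case for a single episode over two event types is not determined here. Its windows also depend on the test set, and we leave open the tight bound for a single episode at a prescribed width.

## References

1. D. Angluin: *Learning regular sets from queries and counterexamples*, Information and Computation **75**, 87–106, 1987.
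2. T. S. Chow: *Testing software design modeled by finite-state machines*, IEEE Trans. Software Engineering **4**, 178–187, 1978.
3. P. Karandikar, M. Kufleitner, Ph. Schnoebelen: *On the index of Simon's congruence for piecewise testability*, Information Processing Letters **115**, 515–519, 2015.
4. P. Karandikar, Ph. Schnoebelen: *The height of piecewise-testable languages and the complexity of the logic of subwords*, Logical Methods in Computer Science **15**(2), 2019.
5. T. Katoh, K. Hirata: *Mining frequent elliptic episodes from event sequences*, 2007.
6. T. Katoh, K. Hirata: *A simple characterization on serially constructible episodes*, Proc. 12th PAKDD, LNAI **5012**, 2008.
7. H. Mannila, H. Toivonen, A. I. Verkamo: *Discovery of frequent episodes in event sequences*, Data Mining and Knowledge Discovery **1**, 259–289, 1997.
8. G. Richomme, M. Rosenfeld: *Reconstructing words using queries on subwords or factors*, arXiv:2301.01571, 2023.
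9. J. Sakarovitch, I. Simon: *Subwords*, in: M. Lothaire, Combinatorics on Words, Chapter 6, 105–142, 1983.
10. Ph. Schnoebelen, I. Vialard: *On the piecewise complexity of words*, arXiv:2412.16560, 2024.
11. I. Simon: *Piecewise testable events*, Proc. 2nd GI Conference on Automata Theory and Formal Languages, LNCS **33**, 214–222, 1975.
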